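# A Polylogarithmic Approximation of the Randomized Attacker-Detector Game with Co-located Sensors on General Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker injects signals at $f$ of the $n$ followers of a leader-follower consensus network, and a detector deploys $k$ sensors. The payoff is the $L_2$ gain from the attack to the measurements. Pirani, Nekouei, Sandberg and Johansson analyzed this game on unweighted trees and asked about general topologies and weights. We treat every weighted directed network whose followers are reachable from the leader, for all $k,f\le n$, assuming that the players may randomize and that sensors may share a node. The game value and strategies for both players are approximated in polynomial time within a factor $O(\log^2 n\log 2f)$. The factor improves to $O(\log n\log 2f)$ on balanced networks, which include all undirected ones. The detector's strategy comes from the dual of a convex relaxation, and the attacker's strategy is generated by a branching random walk. The relaxation can lose a factor of order $\log n/\log\log n$. Without randomization, approximation within $2^n$ is NP-hard. Finally, in the same randomized model, making the links of a balanced network two-way lowers the game value by at most a factor $O(\log n)$.

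## I. Introduction

### A. Motivation

The operator of a networked control system needs to know where to put its sensors and how visible a well-placed attack will then be. In [1], these questions are posed as a zero-sum game whose payoff is the largest singular value of a submatrix of the inverse grounded Laplacian. On a tree, the entries of this inverse can be read from the paths to the leader, and the analysis in [1] rests on that fact.

General networks have no such formula, and both players have exponentially many actions. There is also a less obvious difficulty. The visibility at a sensor is subadditive in the attacked set, so the attacker gains by choosing nodes that are seen by the same sensors. For an arbitrary nonnegative gain matrix, this resembles the minimum $k$-union problem, for which the known algorithms lose a polynomial factor [2]. We show that in a consensus network, a branching random walk finds such groups of nodes nearly optimally.

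### B. Related Work

The closest work is [1]. It characterizes pure equilibria on trees for one attacked node, and treats several attacked nodes by enumerating allocations to leader-rooted paths. It also proves that an undirected tree is at least as secure as its directed counterpart.

Related payoffs have been studied on general graphs. In [3], mixed equilibria for one attack and one detector are computed from the explicit payoff matrix. In [4], several attacks are handled by a mixed-integer semidefinite program with constraints for every attack set. Network inspection games [5], [6] have approximate equilibria based on covering and packing, but their sensors have prescribed monitoring sets and there are no dynamics. We know of no earlier polynomial-time polylogarithmic guarantee for the $L_2$ gain game on general graphs with arbitrary budgets.

Our proofs use several known ideas. Tree-indexed Markov chains are studied in [7], and capacity and second-moment estimates for Markov chains in [8]. Lemma 1 below is a classical domination argument, and the comparison of a capacity with its symmetrized version is also known [9]. Strengthening a relaxation by deleting a set of nodes follows the knapsack-cover method [10]. The unequal sensor multiplicities are in the spirit of precision sampling [11].

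### C. Contributions

Unless stated otherwise, strategies are randomized and sensors may share a node.

- We characterize the game value through convex programs, up to a factor $O(\log^2 n\log 2f)$ in general and $O(\log n\log 2f)$ on balanced networks. Strategies with these guarantees are computed in polynomial time (Theorem 1). The factors do not depend on the weights or on $k$.
- We show that the characterization can lose a factor $\Omega(\log n/\log\log n)$, and that the deterministic Stackelberg game of [1] is NP-hard to approximate within $2^n$ on weighted undirected networks (Propositions 3 and 4).
- We extend the directed-versus-undirected comparison of [1] to balanced networks, with a loss of $O(\log n)$. Without balance, the loss is unbounded (Theorem 2 and Example 2).

**Remark 1.** In [1], the sensors occupy distinct nodes. For $k=1$ this makes no difference. For $k>1$, our guarantees carry over to that model only with an additional factor $\sqrt k$. Proposition 5 identifies an obstacle to removing this factor: the distinct-node game contains sparse principal component analysis of nonnegative data.

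### D. Notations and Definitions

The followers are $1,\dots,n$, with $n\ge2$. Inequalities between vectors or matrices are entrywise. For a nonnegative vector $x$, we write $x(U)=\sum_{j\in U}x_j$ and $|x|=\sum_jx_j$. The indicator of $U$ is $\mathbf 1_U$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are to base two. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

### E. Organization of the Paper

Section II defines the game. Section III proves the main theorem, and Section IV studies its limits. Section V compares directed and undirected topologies, and Section VI concludes. The two lemmas are proved in the Appendix.

## II. Problem Definition

Follower $i$ evolves as
$$\dot x_i=\sum_{j\neq i}a_{ij}(x_j-x_i)+b_i(u-x_i)+w_i,$$
where $a_{ij},b_i\ge0$, $u$ is the state of the leader, and $w_i$ is the attack signal. With $A=[a_{ij}]$, the grounded Laplacian is $L=\operatorname{diag}(b+A\mathbf 1)-A$. We make the following assumption throughout.

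**Assumption 1.** Every follower receives information from the leader along a path of positive weights.

By *the walk* we mean the continuous-time Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$ and dies at rate $b_i$. It dies almost surely. The matrix $G=L^{-1}$ is nonnegative, since $G_{ij}$ is the expected time that the walk from $i$ spends at $j$. Also $Gb=\mathbf 1$. For the same reason, every principal submatrix of $L+D$, with $D\ge0$ diagonal, has a nonnegative inverse.

We call the network *balanced* if $\mathbf 1^TL\ge0$. This means that each follower's total incoming weight, including that from the leader, is at least its total outgoing weight. Undirected networks, weight-balanced follower graphs and the directed platoon are all balanced.

Let $S$ be a list of sensor nodes and $T$ the set of attacked nodes. Since $e^{-tL}\ge0$, the frequency response is dominated entrywise in modulus by its value at zero. The $L_2$ gain from the attack to the sensors is therefore
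$$J(S,T)=\|G_{S,T}\|.$$

> **Attacker-Detector Game.** Fix $1\le k,f\le n$. The detector chooses a list $S$ of $k$ followers, with repetitions allowed. The attacker chooses a set $T$ of $f$ distinct followers. The players randomize independently. The detector maximizes $\mathbb E J(S,T)$ and the attacker minimizes it. The value of the game is $V$.

**Remark 2.** Placing $\mu$ sensors at a node is equivalent to placing one sensor of gain $\sqrt\mu$ there. Let $V^{\ne}$ be the value when repetitions are forbidden. Removing repeated rows lowers the norm by at most a factor $\sqrt k$, so $V/\sqrt k\le V^{\ne}\le V$.

## III. Equilibrium Analysis of the Attacker-Detector Game: General Networks

### A. The Game Value

Let $H=1+\frac12+\dots+\frac1k$ and
$$\chi(z)=\min\{z/H,\sqrt z\},\qquad z\ge0.$$
This function is increasing, concave and subadditive. It satisfies
$$\chi(cz)\le c\chi(z)\ \ (c\ge1),\qquad \chi(z/4)\le\chi(z)/2,\qquad \sqrt z\le H+\chi(z).\tag{1}$$

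For a trial value $v>0$, put $z_{ij}=G_{ij}^2/v^2$ and $z_i(T)=\sum_{j\in T}z_{ij}$. For a set $X$ with $|X|<f$, let $r=f-|X|$ be the remaining attack budget, and let
$$\Delta_X=\{q\in[0,1]^n:\ q=0\text{ on }X,\ |q|=r\}.$$
On $\Delta_X$ define the convex functions
$$N_i(q)=\min_{\substack{q'+q''=q\\ q',q''\ge0}}\Big\{\frac1H\sum_jz_{ij}q'_j+\Big(\sum_jz_{ij}(q''_j)^2\Big)^{1/2}\Big\},$$
$$F_i(q)=N_i(q)+\frac1r\sum_jq_j\,\chi(rz_{ij}).$$
They are nonincreasing in $v$. Set
$$\Phi=\inf\Big\{v>0:\ \min_{q\in\Delta_X}\max_iF_i(q)\le\frac1k\ \text{ for every }X\text{ with }|X|<f\Big\}.$$
Finally, let $\alpha=\log n\log 2f$ if the network is balanced, and $\alpha=\log^2n\log 2f$ otherwise.

**Theorem 1.** Consider the randomized game of Section II, in which sensors may share a node, on any network satisfying Assumption 1.

(i) $\Phi/136\le V\lesssim\alpha\,\Phi$.

(ii) For rational weights, a deterministic polynomial-time algorithm returns a number $v$ and descriptions of two mixed strategies. The detector's strategy earns at least $v/136$ in expectation against every attack. The attacker's strategy concedes $O(\alpha v)$ in expectation against every placement. Both can be sampled in expected polynomial time.

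The proof is completed in Section III-D. For one sensor, the characterization takes a simple form.

**Corollary 1.** Let $k=1$ and
$$\Psi=\max_{|X|<f}\ \min_{q\in\Delta_X}\ \max_i\Big\{\Big(\sum_jG_{ij}^2q_j^2\Big)^{1/2}+\frac1{\sqrt r}\sum_jG_{ij}q_j\Big\}.$$
Then $\Phi\le\Psi$ and $\Psi/2\le V\lesssim\alpha\Psi$.

*Proof.* The expression in braces is at least $vF_i(q)$, so $\Phi\le\Psi$. Theorem 1 then gives the upper bound on $V$.

For the lower bound, fix $X$ and draw $T$ from an optimal attack. Choose $T'\subseteq T\setminus X$ of size $r$, and put $q=\mathbb E\mathbf 1_{T'}$. By Jensen's inequality and Cauchy–Schwarz, respectively, each of the two terms is at most $\mathbb E\|G_{i,T'}\|\le V$. ∎

**Example 1.** The corollary fails for general nonnegative matrices. Replace $G$ by the point-line incidence matrix of a projective plane of order $d$, so that $n=d^2+d+1$. Take $k=1$ and $f=d$. The uniform vector in $\Delta_X$ gives $\Psi\lesssim d^{-1/2}$. However, any $d$ lines cover at least $d(d+1)-\binom d2\ge n/2$ points, so $V\ge1/2$. The ratio is $\Omega(n^{1/4})$.

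### B. The Detector's Strategy

Given a distribution $p$ on the followers, the detector draws $i_1,\dots,i_k$ independently from $p$ and tosses a fair coin. On heads, it puts one sensor at each $i_a$. On tails, it puts $\lfloor k/(Ha)\rfloor$ sensors at each $i_a$. This uses at most $k$ sensors, and any others are placed arbitrarily.

**Proposition 1.** Suppose that, for some $X$, we have $\sum_ip_iF_i(q)\ge1/k$ for all $q\in\Delta_X$. Then this strategy earns at least $v/136$ against every attack.

*Proof.* Fix $T$, and choose $T'\subseteq T\setminus X$ of size $r$. Taking $q'=0$ or $q''=0$ shows that $N_i(\mathbf 1_{T'})\le\chi(z_i(T'))$. By concavity, the second term of $F_i(\mathbf 1_{T'})$ obeys the same bound. Hence $Z=z_i(T)$, with $i$ drawn from $p$, satisfies
$$\mathbb E\chi(Z)\ge\frac1{2k}.$$
Write $Z_a=z_{i_a}(T)$. If $\mu$ sensors are at $i_a$, the payoff is at least $v\sqrt{\mu Z_a}$.

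Suppose first that $\mathbb E[\sqrt Z;Z\ge1]\ge1/(4k)$, and let $\rho=\mathbb P(Z\ge1)$. On heads, consider the first $a$ with $Z_a\ge1$. The expected payoff divided by $v$ is at least
$$\mathbb E[\sqrt Z;Z\ge1]\,\frac{1-(1-\rho)^k}{\rho}\ \ge\ \max\Big\{\frac1{4k},\rho\Big\}\cdot\frac12\min\Big\{k,\frac1\rho\Big\}\ \ge\ \frac18 .$$

Otherwise $\mathbb E[Z;Z<1]\ge H/(4k)$. Put $\kappa=k/H\ge1$ and $y=\kappa\min\{Z,1\}$, so that $\mathbb Ey\ge1/4$. The events $E_a=\{Z_a\ge a/(8\kappa)\}$, $1\le a\le\kappa$, are independent, and
$$\sum_a\mathbb P(E_a)\ge\mathbb E\min\{\lfloor8y\rfloor,\lfloor\kappa\rfloor\}\ge\tfrac12\,\mathbb E[y;\,y\ge1/8]\ge\tfrac1{16}.$$
Thus some $E_a$ occurs with probability at least $1-e^{-1/16}\ge1/17$. On tails, $i_a$ carries at least $\kappa/(2a)$ sensors, so $E_a$ gives a payoff of at least $v/4$. Accounting for the coin proves the claim in both cases. ∎

### C. The Attacker's Strategy

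We must turn a fractional attack $q$ into a random set. Its nodes should be close enough to be seen by the same sensors, but they must also be distinct. A branching walk with suitably shrinking steps achieves both.

Let $\pi>0$ be a row vector with $\nu=\pi L\ge0$. If walks are started at rates $\nu$, then $\pi$ is their steady-state density. For a sensor node $i$ and $\lambda>0$, define
$$U_\lambda=\{j:G_{ij}\ge\lambda\pi_j\}.$$
The first lemma bounds the rate at which these walks first reach $U_\lambda$. It is proved in Appendix A.

**Lemma 1.** Let $U=U_\lambda$, and let $O$ be its complement. Define the row vector $\omega$ by $\omega_O=\nu_OL_{OO}^{-1}$ and $\omega_U=0$. Then $\psi=(\pi-\omega)L$ vanishes on $O$, and $\psi_j=\nu_j+\sum_{x\in O}\omega_xa_{xj}$ for $j\in U$. Moreover,
$$\pi-\omega\le G_{i,\cdot}/\lambda,\qquad|\psi|\le1/\lambda.$$

Now let $m\ge0$ be a row vector and $\gamma>0$ a number such that
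$$1\le\pi_j\le2\ \text{ whenever }m_j>0,\qquad\sum_jG_{ij}^2m_j^2\le\gamma^2\ \text{ for all }i.\tag{2}$$
Put $D=\operatorname{diag}(m_j/\pi_j)$, $h=\lfloor\log r\rfloor$ and $t_s=4\gamma\,2^{\lceil s/2\rceil}$.

> **Branching walk.** Generation $h$ has a Poisson number of particles, of mean $2^{-h}m_j$, at each node $j$. For $s=h,h-1,\dots,1$, stage $s$ proceeds as follows.
>
> 1. Each particle of generation $s$ launches two walkers from its node.
> 2. A Poisson number of new walkers, of mean $2^{1-s}t_s\nu_j$, start at each node $j$.
> 3. Each walker follows the walk and, while at $j$, stops at rate $D_{jj}/t_s$. Those that stop before dying form generation $s-1$.
>
> All choices are independent. The particles of generation $0$ are the *leaves*, and $\xi_j$ is the number of leaves at $j$.

The next lemma is the main technical step. It is proved in Appendix B.

**Lemma 2.** Under (2), the following hold.

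(a) $\mathbb E\xi=m$ and $\operatorname{Var}|\xi|\le r|m|$.

(b) $\mathbb E\sum_j\xi_j(\xi_j-1)\le\sum_jm_j^2+|m|/32$.

(c) For every $i$ and $\lambda>0$,
$$\mathbb E\chi\big(\lambda^2\xi(U_\lambda)\big)\le\frac2r\,m(U_{\lambda/2})\,\chi(\lambda^2r)+16\gamma\log r.$$

For rational data, $\xi$ can be sampled in expected time polynomial in $|m|$ and the input length.

**Proposition 2.** Let $q\in\Delta_X$ satisfy $F_i(q)\le2/k$ for all $i$, and put $Y=\{j:q_j\ge2^{-10}\}$.

(i) $\chi(z_i(Y))\lesssim1/k$ for all $i$.

(ii) If $|Y|<r/2$, there is a random set $T'$ of $r$ nodes outside $X$ with $\mathbb E\chi(z_i(T'))\lesssim\alpha/k$ for all $i$. For rational data, it can be sampled in expected polynomial time.

*Proof.* Multiplying all weights by $v$, we may assume that $v=1$. Let $\theta=1/(kH)$, $\bar q_j=\min\{q_j,\theta\}$ and $\Sigma_i=\sum_jz_{ij}q_j\bar q_j$. For the splitting that attains $N_i(q)$, Cauchy–Schwarz gives
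$$\Sigma_i\le\theta\sum_jz_{ij}q_j'+\Big(\sum_jz_{ij}(q_j'')^2\Big)^{1/2}\sqrt{\Sigma_i}\le N_i(q)\max\Big\{\frac1k,\sqrt{\Sigma_i}\Big\}.$$
Since $N_i(q)\le2/k$, it follows that
$$\sum_jG_{ij}^2\,q_j\min\{q_j,\theta\}\le4/k^2\qquad\text{for all }i.\tag{3}$$
On $Y$ we have $q_j\bar q_j\ge2^{-20}\theta$. Thus $z_i(Y)/H\le2^{22}/k$, which proves (i). We prove (ii) in three steps.

*Step 1: Construction.* Let $W=\{j:1/(4n)\le q_j<2^{-10}\}$. Then $q(W)\ge r-r/2-1/4\ge r/4$. Put $m_j=8rq_j/q(W)$ on $W$ and $m_j=0$ elsewhere. Thus
$$|m|=8r,\qquad m_j\le32q_j,\qquad m_j\le1/32.$$
Take $\pi=\mathbf 1^T$ if the network is balanced, and $\pi=\mathbf 1^TG$ otherwise. In both cases $\pi>0$ and $\pi L\ge0$.

Let $W_0$ consist of the nodes of $W$ with $q_j>\theta$ or $\pi_j<1/n$. At these nodes, let $\xi_j$ be independent Poisson variables of means $m_j$.

Divide $W\setminus W_0$ into classes according to the integer $c$ with $2^c\le\pi_j<2^{c+1}$. By (3),
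$$G_{ij}\le8n\qquad\text{for all }i\text{ and all }j\in W\setminus W_0.\tag{4}$$
Hence $1/n\le\pi_j\le8n^2$ on $W\setminus W_0$. The number $\beta$ of classes is therefore $O(\log n)$, and $\beta\le1$ in the balanced case.

By (3), condition (2) holds for each class, with $2^{-c}\pi$ in place of $\pi$, with $m$ restricted to the class, and with $\gamma=64/k$. Run an independent branching walk for each class. Together with the Poisson variables, this defines $\xi$ on all of $W$.

*Step 2: There are enough distinct nodes.* The parts of $\xi$ are independent and have disjoint supports. Lemma 2(a) and (b) give
$$\mathbb E|\xi|=8r,\qquad\operatorname{Var}|\xi|\le8r^2,\qquad\mathbb E\sum_j\binom{\xi_j}2\le\frac r4.$$
So $|\xi|<2r$ has probability at most $2/9$, and $\sum_j\binom{\xi_j}2>r$ has probability at most $1/4$. The support of $\xi$ has at least $|\xi|-\sum_j\binom{\xi_j}2$ nodes. It therefore has at least $r$ nodes with probability greater than $1/2$.

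Resample until this happens, and let $T'$ consist of any $r$ nodes of the support. The conditioning at most doubles the expectation of a nonnegative variable. It remains to show, without conditioning, that $\mathbb E\chi(\sum_jz_{ij}\xi_j)\lesssim\alpha/k$.

*Step 3: Visibility.* Fix $i$. By subadditivity, we may bound groups of nodes separately.

By (3), the nodes with $q_j>\theta$ contribute at most
$$\frac{32}H\sum_{q_j>\theta}z_{ij}q_j\le\frac{128}k.$$
The nodes with $G_{ij}\le1/n$ contribute at most $8r/n^2\le8/k$. These two groups cover $W_0$.

Consider the remaining nodes of one class. In this paragraph, $\pi$, $m$ and $\xi$ refer to that class, so that $1\le\pi_j\le2$ on it. Let $\lambda$ range over the $O(\log n)$ powers of two in $[1/(4n),8n]$. By (4), each remaining node satisfies $\lambda\le G_{ij}/\pi_j<2\lambda$ for one such $\lambda$. It then lies in $U_\lambda$ and has $z_{ij}\le16\lambda^2$. By (1) and Lemma 2(c), these nodes contribute at most
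$$16\sum_\lambda\mathbb E\chi\big(\lambda^2\xi(U_\lambda)\big)\ \lesssim\ \frac1r\sum_jm_j\sum_{\lambda\le2G_{ij}}\chi(\lambda^2r)+\frac{\log n\log r}k .$$
By (1), the inner sum is at most $2\chi(4rz_{ij})\le8\chi(rz_{ij})$.

Summing over the classes and using $m_j\le32q_j$, we obtain a total of order at most
$$F_i(q)+\frac{\beta\log n\log r}{k}\lesssim\frac\alpha k.\qquad∎$$

### D. Computing the Strategies

The definition of $\Phi$ involves exponentially many sets $X$. For a given $v$, the following algorithm examines at most $1+\log f$ of them.

> **Algorithm 1** (input: the network, $k$, $f$, $v$)
>
> Set $X=\emptyset$. While $|X|<f$:
>
> 1. Find either a distribution $p$ with $\min_{q\in\Delta_X}\sum_ip_iF_i(q)\ge1/k$, or a point $q\in\Delta_X$ with $\max_iF_i(q)\le2/k$.
> 2. In the first case, return the detector's strategy of Proposition 1.
> 3. In the second case, form $Y$ as in Proposition 2. If $|Y|<r/2$, return the attack $X\cup T'$. Otherwise add $\min\{|Y|,r\}$ nodes of $Y$ to $X$.
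>
> Return the attack $X$.

*Proof of Theorem 1.* Each pass that does not return at least halves $r$, so there are at most $1+\log f$ passes. Suppose that an attack $T$ is returned. Proposition 2 and subadditivity give
$$\mathbb E\chi(z_i(T))\lesssim(\log2f+\alpha)/k\lesssim\alpha/k\qquad\text{for all }i.$$
For any placement $S$, the Frobenius bound and (1) give
$$\frac{J(S,T)}v\le\Big(\sum_{i\in S}z_i(T)\Big)^{1/2}\le H+\sum_{i\in S}\chi(z_i(T)).$$
Since $H\lesssim\log n\le\alpha$, we conclude that $\mathbb EJ(S,T)\lesssim\alpha v$.

(i) If $v>\Phi$, the second alternative in line 1 is available for every $X$. Always choosing it shows that $V\lesssim\alpha v$. If $v<\Phi$, some $X$ has $\min_q\max_iF_i(q)>1/k$. The convex minimax theorem then supplies a distribution $p$ as in Proposition 1, so $V\ge v/136$. Now let $v$ tend to $\Phi$.

(ii) The entries of $G$ are rationals of polynomial length. Each $F_i$ is convex, has a Lipschitz constant of polynomial bit length, and can be evaluated to any prescribed accuracy in polynomial time. The ellipsoid method [12] therefore solves $\min_q\max_iF_i(q)$ and its dual $\max_p\min_q\sum_ip_iF_i(q)$ to additive accuracy $1/(10k)$ in polynomial time. Comparing the approximate optimum with $3/(2k)$ implements line 1.

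Each output certifies a bound on $V$. Thus the algorithm must return an attack when $v>136V$. It must return a detector's strategy when $v$ is below a small constant times $V/\alpha$. Moreover,
$$\min_jG_{jj}/n\le V\le n\max_{i,j}G_{ij}.$$
Trying polynomially many powers of two, we find a $v$ such that the algorithm returns a detector's strategy at $v$ and an attack at $2v$. These are the required strategies. ∎

## IV. Equilibrium Analysis of the Attacker-Detector Game: Limits

### A. The Gap of the Relaxation

The factor $\log n$ in Theorem 1(i) is necessary up to powers of $\log\log n$.

**Proposition 3.** There are arbitrarily large undirected networks, with $k=1$ and $f=O(\log^2n)$, on which $V\gtrsim\Phi\log n/\log\log n$.

*Proof.* Let $t\ge2$ be an integer, $f=t^2$ and $d=4t^2$. By [13], there is a $d$-regular graph of girth greater than $4t$ with $n\le d^{O(t)}$ vertices. The girth also forces $n\ge2^t$. Hence $\log n/\log\log n\lesssim t\le\log n$.

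Let $P$ be the transition matrix of the simple random walk on this graph. Put $\rho=1-1/t$ and $L=I-\rho P$, so that $G=\sum_{s\ge0}\rho^sP^s$. Each row of $G$ has sum $t$ and Euclidean norm at most $1+t/\sqrt d=3/2$. The uniform vector in $\Delta_X$ has entries at most $2r/n$. Therefore $\Phi\le\Psi\le5f/n$.

Fix an attack $T$. Call an edge at $j\in T$ *free* if it does not begin a path of length at most $2t$ from $j$ to another node of $T$. By the girth condition, at least $d-f\ge d/2$ edges at $j$ are free. For $1\le s\le t$, at least $\frac d2(d-1)^{s-1}$ vertices $i$ are thus reached from $j$ by a path of length $s$ that starts with a free edge. Each of them has $G_{ij}\ge(\rho/d)^s$.

For fixed $j$, these vertices are distinct by the girth condition. No vertex arises from two different nodes of $T$, because the two paths would contain a path between those nodes that starts with one of the two free edges. A uniformly placed sensor therefore earns at least
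$$\frac f{2n}\sum_{s=1}^t\rho^s(1-1/d)^{s-1}\gtrsim\frac{tf}n.\qquad∎$$

### B. The Deterministic Stackelberg Game

**Proposition 4.** On weighted undirected networks with $k=f$, it is NP-hard to approximate $\max_S\min_TJ(S,T)$ within a factor $2^n$. This holds whether or not sensors may share a node.

*Proof.* We reduce from deciding whether a graph $\Gamma$ has a dominating set of size $k$. The followers are the vertices of $\Gamma$ and $k-1$ extra nodes. Put $\eta=2^{-n}/(32n^3)$. Give the edges of $\Gamma$ weight $\eta$, its vertices leader weight $1$, and the extra nodes leader weight $\eta^{-2}$. Then
$$G=(I+\eta L_\Gamma)^{-1}\oplus\eta^2I,$$
where $L_\Gamma$ is the Laplacian of $\Gamma$. Since $\|L_\Gamma\|\le2n$, the first block differs from $I-\eta L_\Gamma$ by at most $8n^2\eta^2$ in each entry. So $G_{ij}\ge\eta/2$ for equal or adjacent vertices of $\Gamma$, and all other entries are at most $8n^2\eta^2$.

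Every attack contains a vertex of $\Gamma$, so a dominating set earns at least $\eta/2$. If there is no dominating set of size $k$, the attacker chooses the extra nodes and an undominated vertex. The payoff is then at most $8n^3\eta^2=2^{-n}\eta/4$. ∎

### C. Sensors at Distinct Nodes

For a matrix $M$, let $\rho_\kappa(M)$ be the largest norm of a submatrix formed by $\kappa$ rows. Computing it is the sparse principal component problem. The approximation algorithm of [14] loses a polynomial factor, and we know of no polylogarithmic one even for nonnegative $M$.

**Proposition 5.** Let $M\ge0$ be a rational $d\times c$ matrix with largest row sum one, and let $1\le\kappa\le d$. One can construct in polynomial time a directed network on which, for $k=f=\kappa c$,
$$\tfrac12\sqrt c\,\rho_\kappa(M)\le V^{\ne}\le2\sqrt c\,\rho_\kappa(M).$$

*Proof.* Put $n=(d+\kappa)c$ and $\rho=\rho_\kappa(M)$, and note that $1\le\sqrt c\rho\le n$. Take $\kappa c$ *sources* that listen only to the leader, with weight one. Identify $c$ of them with the columns of $M$. For each row $i$, take $c$ *observers*. Each listens to source $j$ with weight $M_{ij}/n^2$, and to the leader with weight $(1-\sum_jM_{ij})/n^2$. Then
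$$G=\begin{bmatrix}I&0\\ M'&n^2I\end{bmatrix},$$
where $M'$ repeats each row of $M$ $c$ times and is padded with zero columns.

Let the detector choose, with equal probabilities, either all observers of the best $\kappa$ rows or a uniform set of $k$ nodes. The first choice earns $\sqrt c\rho$ against the attack on all sources. Every other attack contains an observer, and the second choice then earns at least $n$ in expectation. This proves the lower bound.

Now attack all sources, and suppose that $n_i$ observers of row $i$ carry sensors. The squared payoff is at most $1+\|\sum_in_iM_{i,\cdot}^TM_{i,\cdot}\|$. This expression is convex on the polytope $0\le n_i\le c$, $\sum_in_i\le\kappa c$. Evaluating it at the vertices bounds it by $1+c\rho^2\le2c\rho^2$. ∎

## V. Application to Directed and Undirected Topologies

The *undirected counterpart* of a network has weights $a_{ij}+a_{ji}$ and the same leader weights. Let $V_d$ and $V_u$ be the values of the game on the network and on its counterpart. For the Stackelberg game on trees, [1] shows that the undirected value is at least the directed one. Beyond trees, the exact inequality fails.

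**Example 2.** Take two followers with $b_1=b_2=a_{21}=1$ and $a_{12}=0$. Let $k=1$ and $f=2$, so that the attacker has only one action. The network is balanced, yet $V_d=1>\sqrt5/3=V_u$. If instead $b_1=\varepsilon<1$, the network is not balanced, and $V_d\ge1/\varepsilon$ while $V_u\le\sqrt5$.

**Theorem 2.** For the game of Section II on a balanced network, $V_d\lesssim V_u\log n$ for all $k$ and $f$.

*Proof.* Scale the weights so that $V_u=1$. The counterpart has grounded Laplacian
$$L_u=L+L^T-\operatorname{diag}(\mathbf 1^TL).$$
Write $G^u=L_u^{-1}$. We claim that for every $i$ and $\lambda>0$ there is a probability row vector $p_{i,\lambda}$ such that
$$(p_{i,\lambda}G^u)_j\ge\lambda/2\qquad\text{whenever }G_{ij}\ge\lambda.\tag{5}$$

Apply Lemma 1 with $\pi=\mathbf 1^T$; we may assume that $U\ne\emptyset$. The vector $g=\pi-\omega$ equals one on $U$. By balance,
$$gL_ug^T\le2gLg^T=2|\psi|\le2/\lambda.$$
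Let $g^*$ minimize $gL_ug^T$ among row vectors equal to one on $U$. It is the vector of probabilities that the undirected walk hits $U$. Thus $\psi^*=g^*L_u$ is nonnegative and supported on $U$, and $0<|\psi^*|=g^*L_u(g^*)^T\le2/\lambda$. The choice $p_{i,\lambda}=\psi^*/|\psi^*|$ proves (5).

Take an optimal attack on the counterpart. Call $j$ *loud* if $\max_xG^u_{xj}>2n$. Each loud node is attacked with probability at most $1/(2n)$. Conditioned on avoiding all loud nodes, the attack therefore concedes at most $2$ against every placement in the counterpart.

If $j$ is not loud, (5) implies $G_{ij}\le4n$. Summing over the powers of two $\lambda\in[1/n,4n]$, we obtain
$$G_{ij}\le\frac2n+4\sum_\lambda(p_{i,\lambda}G^u)_j\le\frac2n+C\log n\,(PG^u)_{ij}.$$
Here $C$ is universal, and row $i$ of the stochastic matrix $P$ is the average of the vectors $p_{i,\lambda}$.

Given $S$, move each sensor independently according to $P$, obtaining $S'$. Then $(PG^u)_{S,T}=\mathbb E_{S'}G^u_{S',T}$. The spectral norm is convex, and it is monotone on nonnegative matrices. For every $T$ without loud nodes, it follows that
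$$\|G_{S,T}\|\le2+C\log n\ \mathbb E_{S'}\|G^u_{S',T}\|.$$
Averaging over the conditioned attack gives $V_d\le2+2C\log n$. ∎

## VI. Conclusion

When the players may randomize and sensors may share nodes, the attacker-detector game can be approximated within a polylogarithmic factor on every weighted consensus network whose followers are reachable from the leader. The attacker's strategy consists of a fixed set, independently sampled nodes, and the leaves of branching random walks. The detector samples from a dual solution of a convex program.

Two questions remain open. One is whether the factor $\log 2f$, or the extra $\log n$ for unbalanced networks, can be removed. The other is the approximability of the randomized game with many unit-gain sensors at distinct nodes.

## Appendix

### A. Proof of Lemma 1

By definition, $(\omega L)_O=\nu_O$. For $j\in U$ we have $(\omega L)_j=-\sum_{x\in O}\omega_xa_{xj}$. This gives the description of $\psi$.

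Put $y=G_{i,\cdot}/\lambda-\pi+\omega$. Then $y_U\ge0$ by the definition of $U$. Also $yL=\mathbf 1_{\{i\}}^T/\lambda-\psi$ is nonnegative on $O$. Hence
$$y_OL_{OO}=(yL)_O+y_UA_{UO}\ge0.$$
Since $L_{OO}^{-1}\ge0$, we get $y_O\ge0$, which proves the first inequality. Finally, $L\mathbf 1=b\ge0$ and $Gb=\mathbf 1$ give
$$|\psi|=(\pi-\omega)b\le G_{i,\cdot}\,b/\lambda=1/\lambda.\qquad∎$$

### B. Proof of Lemma 2

A walker of stage $s$ that starts at $x$ stops at $j$ with probability $R_s(x,j)$, where
$$R_s=(t_sL+D)^{-1}D.$$

*Part (a).* We show by downward induction that generation $s$ has mean $2^{-s}m$. This holds for $s=h$. If it holds for $s$, the walkers of stage $s$ start with mean
$$2^{1-s}(m+t_s\nu)=2^{1-s}\pi(t_sL+D).$$
Multiplying by $R_s$ gives $2^{1-s}\pi D=2^{1-s}m$, as required. In particular, $\mathbb E\xi=m$.

Call the particles of generation $h$ and all new walkers *founders*. They form a Poisson process. Their families are independent, and each has at most $2^h\le r$ leaves. The variance of $|\xi|$ is the expected sum of the squared numbers of leaves in the families. This is at most $r|m|$.

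*Part (b).* We count ordered pairs of distinct leaves at the same node. By the Poisson property, pairs from different families contribute $\sum_jm_j^2$.

Any other pair has a last common ancestor, which is a particle of some generation $s\ge1$ at some node $x$. Put $M_s=R_sR_{s-1}\cdots R_1$ and $M_0=I$. Each of the two walkers launched by that particle independently produces, on average, $2^{s-1}M_s(x,j)$ leaves at $j$. These pairs therefore contribute
$$\sum_x\sum_{s=1}^h2^{-s}m_x\cdot2\cdot4^{s-1}\|M_s(x,\cdot)\|^2=\sum_xm_x\sum_{s=1}^h2^{s-1}\|M_s(x,\cdot)\|^2.\tag{6}$$

Let $K=GD$. Multiplying $(t_sL+D)R_s=D$ on the left by $G$ gives $t_sR_s=K(I-R_s)$. Hence $t_sM_s=K(M_{s-1}-M_s)$, and the sum over $s$ telescopes:
$$\sum_{s=1}^ht_sM_s=K-KM_h\le K.$$
The matrices $M_s$ and $K$ are nonnegative, and $K_{xj}\le G_{xj}m_j$. By (2),
$$\sum_st_s^2\|M_s(x,\cdot)\|^2\le\Big\|\sum_st_sM_s(x,\cdot)\Big\|^2\le\|K(x,\cdot)\|^2\le\gamma^2.$$
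Since $2^{s-1}\le t_s^2/(32\gamma^2)$, expression (6) is at most $|m|/32$.

*Part (c).* Let $U=U_\lambda$, and take $O$, $\omega$ and $\psi$ from Lemma 1. Mark every particle of generation $h$ that lies in $U_{\lambda/2}$. Mark an unmarked walker as soon as it is in $U$, possibly at its start. Marks pass to all descendants. Then every leaf in $U$ is marked, and every unmarked particle lies in $O$.

We claim that the unmarked particles of generation $s$ have mean at most $2^{1-s}\omega D$. Outside $U_{\lambda/2}$, Lemma 1 gives $\omega_j\ge\pi_j/2$. This proves the claim for $s=h$.

Suppose that it holds for $s$. The unmarked walkers of stage $s$ that start in $O$ then have mean at most
$$2^{2-s}(\omega D+t_s\nu)_O=2^{2-s}t_s\,\omega_O\,(L+D/t_s)_{OO}.$$
The inverse of $(L+D/t_s)_{OO}$ is nonnegative. Its entries are the expected times that a walker spends at the nodes of $O$ before stopping, dying or entering $U$. So the expected total time that walkers spend at $x\in O$ while unmarked, during stage $s$, is at most
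$$2^{2-s}t_s\,\omega_x.\tag{7}$$
Multiplying by the stopping rate $D_{xx}/t_s$ proves the claim for $s-1$.

A mark is created in stage $s$ when a new walker starts in $U$ or an unmarked walker jumps into $U$. By (7) and Lemma 1, the expected number of such events is at most
$$2^{2-s}t_s\Big(\nu(U)+\sum_{x\in O,\,j\in U}\omega_xa_{xj}\Big)=2^{2-s}t_s|\psi|\le\frac{2^{2-s}t_s}\lambda.$$
Each of these marks passes to at most $2^{s-1}$ leaves. The expected number of marks created in generation $h$ is $2^{-h}m(U_{\lambda/2})\le2m(U_{\lambda/2})/r$, and each passes to at most $r$ leaves.

Group the leaves in $U$ by the origin of their mark. Subadditivity and $\chi(z)\le\sqrt z$ give
$$\mathbb E\chi\big(\lambda^2\xi(U)\big)\le\frac2r\,m(U_{\lambda/2})\,\chi(\lambda^2r)+\sum_{s=1}^h\frac{2^{2-s}t_s}\lambda\cdot\lambda\,2^{(s-1)/2}.$$
Since $t_s\le4\gamma2^{(s+1)/2}$, each term of the last sum is at most $16\gamma$. This proves (c).

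*Sampling.* Only the stopping positions are needed, and these are drawn from the rational matrices $R_s$. The new walkers that stop in stage $s$ form a Poisson process of mean $2^{1-s}t_s\nu R_s\le2^{1-s}m$, which can be sampled directly. The expected total number of particles is at most $2|m|$. ∎
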